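# OPTIMAL DESIGN OF AN INCREMENTAL TAX INCENTIVE FOR RESEARCH AND DEVELOPMENT

Claude

*Autonomous unpublished manuscript*

A government commits to nonnegative tax credits for a firm that discounts the future. The firm's profit function is smooth, uniformly concave and known except for the location of its peak, which follows a privately observed random walk with light-tailed steps of size σ. As σ → 0, the least long-run average loss over all history-dependent schemes is shown to be asymptotic to an explicit constant times σ ln(1/σ), and a scheme attaining this constant is constructed. The best single-rate credit on a weighted average of past expenditures loses asymptotically two to four times as much. If the weights do not increase with age, as in a statutory moving average, the least loss is of order σ^{2/3}.

dynamic programming * mechanism design * ratchet effect * taxation

## 1. Introduction

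A tax credit on all R and D expenditures (RDE) pays largely for research that would have been done anyway. Incremental credits, such as the one adopted in the U.S. in 1981, subsidize only the excess of RDE over a base computed from the firm's own past. The base has to move, because the amount the firm would spend without help moves. But a moving base can be manipulated. This ratchet effect [3] weakens the credit [4, 5], and L'Écuyer, Haurie and Hollander [1] showed that it can make optimal RDE cyclical; see also [2]. The first question left open in [1] is how to design a program that best balances its cost against its pay-off.

This paper answers that question, to leading order, for a firm whose unaided RDE drift slowly. They follow a random walk with steps $\sigma\xi_t$, which the government does not observe. The firm has discount factor $\alpha$. The government values a unit of additional RDE at $\beta$ and maximizes its long-run average pay-off net of cost. Under the curvature and tail assumptions of Section 2, the least loss relative to full information, over all nonnegative schemes, is

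$$\frac{\beta}{2\lambda}\,\sigma\ln\frac1\sigma+O\Big(\sigma\sqrt{\ln(1/\sigma)}\Big),\qquad\text{where } \alpha Ee^{-\lambda\xi}=1,\ \lambda>0 .$$

It is attained by a scheme whose base moves by small fixed steps and whose payments compensate the firm exactly for each step.

Section 3 treats incremental schemes with a fixed memory $m$. For quadratic profit they forfeit at least a fraction $\alpha^m$ of the attainable gain, and this is sharp when there is no drift. Section 4 proves the main result. Section 5 optimizes over credits of the statutory form, with any rate, allowance and weights. A single distant lag is asymptotically best among them, and nonincreasing weights are worse by a power of $\sigma$. Section 6 gives numerical values.

The problem is one of dynamic mechanism design with persistent private information. Such problems are usually solved through local incentive constraints [6, 7], as is done for R and D policy in [8]. Battaglini and Lamba [9] showed that this first-order approach generically fails under high persistence and frequent interaction. The closest model is that of Krasikov, Lamba and Mettral [10], where a patient principal faces an agent who may quit. They work mainly with a two-valued type and give approximately optimal contracts where the approach fails. Here the type is a random walk, all deviations are accounted for, and the upper and lower bounds have the same constant.

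Several ingredients have precedents. Deviations that preserve the law of what is observed appear in [11], delay as a protection against a discounting agent in [12], and tracking by fixed steps in [13]. The exponent 2/3 also arises in pricing against a non-strategic buyer whose value drifts [14].

## 2. The cost and the pay-off of an incentive program

In each period $t=0,1,\dots$ the firm observes its *baseline* $\theta_t=\sigma(\xi_0+\dots+\xi_t)$ and chooses its RDE $a_t$. Both are measured from a known trend and may take any real value. We set $a_t=\theta_t=0$ for $t<0$. The *additional* RDE are $u_t=a_t-\theta_t$, and they lower the firm's profit by $\ell(u_t)$. For $\sigma=0$ this is the firm of [1], with profit function $-\ell$ and no bounds on RDE. We assume throughout:

**(A1)** $\ell$ is twice continuously differentiable, $\ell(0)=\ell'(0)=0$, and $0<c_0\le\ell''\le c_1$.

**(A2)** The $\xi_t$ are independent copies of a variable $\xi$ with mean 0 and variance 1, and $Ee^{s\xi}<\infty$ for some $s>0$. There is $\lambda>0$ with $\alpha Ee^{-\lambda\xi}=1$ and $Ee^{-2\lambda\xi}<\infty$.

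Assumption (A2) holds for normal and for bounded shocks at every $\alpha\in(0,1)$, and for Laplace shocks when $\alpha>3/4$.

A *scheme* is a sequence of Borel functions $h_t(a_0,\dots,a_t)\ge0$, announced in advance. A *strategy* is a process $(a_t)$ adapted to the history $\mathcal F_t$ of $\xi_0,\dots,\xi_t$, with $E\sum\alpha^tu_t^2<\infty$. The firm maximizes

$$E\sum_{t\ge0}\alpha^ty_t,\qquad y_t=h_t-\ell(u_t).$$

By Fubini's theorem, private randomization cannot raise its value. A *program* is a scheme together with an optimal strategy of finite value.

The government's net pay-off is $\beta u_t-h_t$, with $\beta>0$. If it observed $\theta_t$, it could buy the amount $u^*$ given by $\ell'(u^*)=\beta$ and earn $G^*=\beta u^*-\ell(u^*)$ per period. For a process $Z$ write

$$\langle Z\rangle=\limsup_{N\to\infty}\frac1N\sum_{t<N}EZ_t .$$

The *loss* of a program is

$$L=\langle G^*-\beta u+h\rangle=\langle D(u)+y\rangle,\qquad D(u)=G^*-\beta u+\ell(u). \tag{1}$$

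By (A1),

$$\frac{c_0}2(u-u^*)^2\le D(u)\le\frac{(\ell'(u)-\beta)^2}{2c_0}. \tag{2}$$

Let $L^*(\sigma)$ be the infimum of $L$ over all programs. The lower bounds below hold for every program. The upper bounds hold for every optimal response to the schemes we construct.

We write $r=\ln(1/\alpha)$, $M=\ln(1/\sigma)$ and $\Lambda(s)=\ln Ee^{-s\xi}$. Thus $\Lambda$ is convex, $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda(\lambda)=r$. A sum of $n$ shocks is denoted by $S_n$, and expectation given $\mathcal F_t$ by $E_t$. The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,\ell$ and the law of $\xi$, and may change from line to line.

The first proposition shows that postponing payments cannot hide the firm's rent $W_t=E_t\sum_{j\ge0}\alpha^jy_{t+j}$.

**Proposition 1.** *In every program $W_t\ge0$, $y_t\le W_t$, and*

$$\langle D(u)+(1-\alpha)W\rangle\le L. \tag{3}$$

**Proof.** On any event of $\mathcal F_t$ the firm can choose $u=0$ from $t$ on, so $W_t\ge0$. Hence $y_t=W_t-\alpha E_tW_{t+1}\le W_t$. Let $\Sigma_N=\sum_{t<N}E[D(u_t)+y_t]$. All discounted series converge absolutely, and

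$$
\begin{aligned}
(1-\alpha)\sum_{j\ge0}\alpha^j\Sigma_{N+j}&=\Sigma_N+\sum_{t\ge N}\alpha^{t-N+1}E[D(u_t)+y_t]\\
&\ge\Sigma_N+\alpha EW_N\ \ge\ \sum_{t<N}E[D(u_t)+(1-\alpha)W_t].
\end{aligned}
$$

For any $L'>L$ the left side is at most $L'N+O(1)$. ∎

## 3. Incremental schemes with a fixed memory

Call a scheme *incremental with memory $m$* if $h_t$ depends only on $t$ and on the differences $a_t-a_{t-j}$, $1\le j\le m$. The three-year credit studied in [1] is an example. For quadratic profit and no drift, the least loss in this class can be found exactly.

**Proposition 2.** *Let $\ell(u)=c_0u^2/2$. For every $\sigma\ge0$, every incremental program with memory $m$ has $L\ge\alpha^mG^*$. For $\sigma=0$, the infimum of $L$ over these programs equals $\alpha^mG^*$.*

**Proof.** Put $d=(1-\alpha^m)\beta/c_0$, so that $\beta d/2=(1-\alpha^m)G^*$. We may assume $L<\infty$. Then (2) and (3) give $Eu_t=O(\sqrt t)$.

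If the firm lowers its RDE by $d$ from date $s$ on, its credits are unchanged from date $s+m$ on. Optimality therefore requires

$$\sum_{j\ge0}\alpha^jc_0d\,(Eu_{s+j}-d/2)\le\sum_{j<m}\alpha^jEh_{s+j}.$$

Sum over $s<N$ and multiply by $(1-\alpha)/(1-\alpha^m)$. This gives

$$\sum_{t<N+m}\beta(Eu_t-d/2)\le\sum_{t<N+m}Eh_t+O(\sqrt N),$$

which proves the lower bound.

Now let $\sigma=0$. Fix $d'>d$ and a large integer $J$, and put

$$\epsilon=d/J,\qquad H=\ell(d')/(1-\alpha^m),\qquad g=\epsilon\ell'(d)/(1-\alpha).$$

Call a one-period change of RDE *regular* if it equals $0$ or $\epsilon$. If the last $m$ changes are regular, pay $H$, plus $g$ when the latest is $\epsilon$. Otherwise pay nothing.

A path with only regular changes, whose $i$-th increase occurs at date $t_i$, is worth

$$\frac H{1-\alpha}+\sum_i\alpha^{t_i}\omega_i,\qquad \omega_i=\frac{c_0\epsilon^2}{1-\alpha}\Big(J-i+\frac12\Big).$$

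The unique best such path climbs to $d$ without pause and stays there.

Suppose instead that the first irregular change occurs at date $s$, from the level $n\epsilon$. Compared with staying at that level, the firm gains at most

$$\frac{\alpha^s}{1-\alpha}\big[\alpha^m(H+g)-H+\ell(n\epsilon)\big]\le\frac{\alpha^s}{1-\alpha}\big[\ell(n\epsilon)-\ell(d')+g\big].$$

For large $J$ this is negative if $n\epsilon\le(d+d')/2$. Otherwise $n>J$ and $s\ge t_{J+1}+n-J$, so the gain is at most $\alpha^{n-J}n^2\,\alpha^{t_{J+1}}|\omega_{J+1}|$. Since $n/J$ is bounded away from 1, we have $\alpha^{n-J}n^2<1$ for large $J$. The gain thus fails to repay increase number $J+1$.

The firm therefore settles at $d$. The government earns $\beta d-H$ per period, which tends to $\beta d/2$ as $d'\downarrow d$. ∎

## 4. Optimal design in the general case

We now allow arbitrary dependence on the past.

**Theorem 1.** *Under (A1) and (A2), as $\sigma\to0$,*

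$$L^*(\sigma)=\frac{\beta}{2\lambda}\,\sigma\ln\frac1\sigma+O\Big(\sigma\sqrt{\ln(1/\sigma)}\Big).$$

The proof rests on two propositions. The first comes from a deviation that the government cannot detect. For $n$ periods the firm acts on fictitious shocks, and it then abandons the program if its true baseline has fallen far enough behind.

**Proposition 3.** *For $\sigma>0$, every program with $L<\infty$ satisfies, for all $n\ge1$,*

$$\alpha^n\,E\Big(-S_n-\frac L{\beta\sigma}\Big)^+\le\frac{c_1}\beta\Big(2\sqrt{nL/c_0}+n\sigma\Big). \tag{4}$$

**Proof.** Fix $s\ge0$, put $t=s+n$, and let $\xi'_{s+1},\dots,\xi'_t$ be further independent copies of $\xi$. Regard these as the firm's true shocks in periods $s+1,\dots,t$, and $\xi_{s+1},\dots,\xi_t$ as private random draws. In all other periods the true shock is $\xi_j$. The true shocks have the correct law, so no strategy of this firm earns more than $E\sum\alpha^jy_j$.

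The firm can reproduce the optimal RDE $a_j$ computed from the unprimed shocks. Its baseline is $\theta_j-\Delta_j$, where

$$\Delta_j=\sigma\sum_{s<i\le\min(j,t)}(\xi_i-\xi_i'),\qquad E\Delta_j=0,\qquad E\Delta_j^2\le2n\sigma^2 .$$

Its net gain in period $j$ is then

$$h_j-\ell(u_j+\Delta_j)\ge y_j-\beta\Delta_j-\zeta_j,\qquad \zeta_j=c_1|u_j-u^*||\Delta_j|+c_1\Delta_j^2/2 .$$

The event $Q=\{\beta\Delta_t>(1-\alpha)W_t\}$ is known to the firm at date $t$. On $Q$, let it spend its true baseline from $t$ on, which yields nonnegative gains. In every period it then receives at least

$$y_j-\beta\Delta_j-\zeta_j-1_Q1_{\{j\ge t\}}(y_j-\beta\Delta_t).$$

Taking expected discounted sums, optimality gives

$$\alpha^nE\big(\beta\Delta_t-(1-\alpha)W_t\big)^+\le(1-\alpha)\sum_{i\ge1}\alpha^iE\zeta_{s+i}.$$

On the left, apply Jensen's inequality conditionally on the primed shocks, which are independent of $W_t$. On the right, apply the Cauchy–Schwarz inequality and (2). We obtain

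$$\alpha^nE\big(-\beta\sigma S_n-(1-\alpha)EW_{s+n}\big)^+\le c_1\sigma(1-\alpha)\sum_{i\ge1}\alpha^i\Big(2\sqrt{nED(u_{s+i})/c_0}+n\sigma\Big).$$

Average over $s<N$. The left side is convex and nonincreasing in $EW_{s+n}$, and the right side is concave and nondecreasing in each $ED(u_{s+i})$. By (3), for $L'>L$ the averages of $(1-\alpha)EW_{s+i}$ and of $ED(u_{s+i})$ are at most $L'+O((i+1)/N)$. Letting $N\to\infty$ and then $L'\downarrow L$ yields (4). ∎

The proof uses only the firm's ability to imitate and to secure zero from any date on. Asking it for reports, or using lotteries, would not affect (4).

We turn to the construction. The idea is to prescribe the firm's value function in such a way that either of two moves of the base can be paid for by a convex credit, at exactly its value to the firm, *whatever the true baseline is*.

Let $0<\sigma\le1$ and $0<\epsilon\le1$, and put

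$$\mu=\frac\lambda{1+\epsilon},\qquad v=\frac{r\epsilon}{2\lambda},\qquad w=\frac{\Lambda(2\lambda)+\ln2}\lambda,\qquad K=\frac M{2\mu}.$$

Fix $\nu>0$ with $\alpha Ee^{\nu(w+\xi)}\le1$. Convexity gives $\Lambda(\mu)\le r/(1+\epsilon)$, and $\lambda\le2\mu\le2\lambda$. Hence, for $d\in\{-v,w\}$,

$$\alpha Ee^{-\mu(d+\xi)}\le e^{-r\epsilon/4},\qquad\alpha Ee^{\nu(d+\xi)}\le1,\qquad Ee^{-2\mu(w+\xi)}\le\tfrac12. \tag{5}$$

Define a probability density $q$ and functions $V$ and $R_d$ by

$$q(x)=\frac{\mu\nu}{\mu+\nu}\min(e^{\nu x},e^{-\mu x}),\qquad V(x)=\frac\beta{1-\alpha}\int(x-z)^+q(z)\,dz,$$

$$R_d(x)=V(x)-\alpha EV(x+d+\xi).$$

Bounding $q$ by each exponential in turn, (5) gives $\alpha Eq(x+d+\xi)\le q(x)$. Therefore

$$R_d''(x)=\frac\beta{1-\alpha}\big[q(x)-\alpha Eq(x+d+\xi)\big]\ge0 .$$

Both $R_d$ and $R_d'$ vanish at $-\infty$, and $R_d'(+\infty)=\beta$. Also $R_d''\le Ce^{-\mu x}$ everywhere, and (5) gives $R_d''\ge c\epsilon e^{-\mu x}$ for $x\ge0$. It follows that

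$$0\le R_d(x)\le C+\beta x^+,\qquad 0\le R_d'\le\beta, \tag{6}$$

$$\beta-R_d'(x)\le Ce^{-\mu x}\ \ (x\in\mathbb R),\qquad\beta-R_d'(x)\ge c\epsilon e^{-\mu x}\ \ (x\ge0). \tag{7}$$

Finally, put

$$\phi_d(z)=\min_x\{\sigma R_d(x)+\ell(z-\sigma x)\},\qquad Z_d(x)=\sigma x+(\ell')^{-1}\big(R_d'(x)\big). \tag{8}$$

Each $\phi_d$ is nonnegative and convex, with slope between $0$ and $\beta$. Each $Z_d$ is strictly increasing, and $Z_w\le Z_{-v}$ because $V$ is convex.

The scheme carries a single number $b_t$ from one period to the next, with $b_0=0$. Writing $z_t=a_t-b_t$, it is

$$d_t=\begin{cases}-v&\text{if } z_t\ge Z_{-v}(K),\\ w&\text{otherwise,}\end{cases}\qquad h_t=\phi_{d_t}(z_t),\qquad b_{t+1}=b_t-\sigma d_t. \tag{9}$$

Thus the base $b_t+Z_{-v}(K)$ rises by $\sigma v$ when RDE reach it and falls by $\sigma w$ when they do not. The size of the excess or shortfall has no effect on it.

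**Proposition 4.** *Under (9) the firm has an optimal strategy. Every optimal strategy satisfies $0\le u_t\le u^*$ and*

$$L\le(1+\epsilon)\frac\beta{2\lambda}\,\sigma M+\frac{C\sigma}\epsilon. \tag{10}$$

**Proof.** Let $x_t=(\theta_t-b_t)/\sigma$, so that $x_{t+1}=x_t+d_t+\xi_{t+1}$ and $u_t=z_t-\sigma x_t$. By (8),

$$y_t=\phi_{d_t}(z_t)-\ell(z_t-\sigma x_t)\le\sigma R_{d_t}(x_t).$$

The minimization in (8) is convex, so equality holds if and only if $z_t=Z_{d_t}(x_t)$.

Under any strategy $E|x_t|=O(t)$, and $V$ is Lipschitz. Telescoping gives

$$E\sum\alpha^tR_{d_t}(x_t)=EV(x_0).$$

Hence no strategy earns more than $\sigma EV(x_0)$. This amount is earned by choosing $z_t=Z_{-v}(x_t)$ when $x_t\ge K$, and $z_t=Z_w(x_t)<Z_{-v}(K)$ when $x_t<K$. A strategy is therefore optimal exactly when $z_t=Z_{d_t}(x_t)$ almost surely for all $t$. In that case

$$\ell'(u_t)=R_{d_t}'(x_t)\in[0,\beta],\qquad y_t=\sigma R_{d_t}(x_t). \tag{11}$$

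By (7) there is $K'\in[K,K+C/\epsilon]$ with $R_w'(K')\ge R_{-v}'(K)$, and so $Z_w(K')\ge Z_{-v}(K)$. Under any optimal strategy, then,

$$d_t=-v\ \Rightarrow\ x_t\ge K,\qquad\qquad d_t=w\ \Rightarrow\ x_t<K'. \tag{12}$$

Since $e^{-2\mu K}=\sigma$, (5) and the first implication give

$$Ee^{-2\mu x_{t+1}}\le\tfrac12Ee^{-2\mu x_t}+C\sigma .$$

The initial term is finite by (A2), so $\langle e^{-2\mu x}\rangle\le C\sigma$. By (2), (7) and (11), $\langle D(u)\rangle\le C\sigma$.

Next let $e_t=(x_t-K'-w)^+$. For either value of $d_t$, (12) gives $(x_t+d_t-K'-w)^+\le|e_t-v|$. Hence

$$Ee_{t+1}^2\le E(e_t-v)^2+1 .$$

Summing over $t$ yields $\langle e\rangle\le(1+v^2)/(2v)$, so $\langle x^+\rangle\le K+C/\epsilon$. By (6) and (11), $\langle y\rangle\le\beta\sigma K+C\sigma/\epsilon$. Adding the two estimates in (1) proves (10). ∎

**Proof of Theorem 1.** The upper bound is (10) with $\epsilon=M^{-1/2}$.

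For the lower bound, take any program and put $x=L/(\beta\sigma)\ge0$. We may assume $x\le M/(2\lambda)$. Tilt the law of each shock by the density $\alpha e^{-\lambda\xi}$. Under the tilted law, $-\xi$ has mean $\Lambda'(\lambda)>0$ and finite variance.

Let $n=\lceil x/\Lambda'(\lambda)+A\sqrt M\rceil$, with $A$ a large constant. For small $\sigma$ we have $n\le M/(\lambda\Lambda'(\lambda))$. By Chebyshev's inequality, the event

$$x+1\le-S_n\le x+C\sqrt M$$

has tilted probability at least $1/2$. The tilted density of $n$ shocks is $\alpha^ne^{-\lambda S_n}$, so the left side of (4) is at least $\frac12e^{-\lambda x-C\sqrt M}$. The right side is at most $CM\sqrt\sigma$. Taking logarithms gives $x\ge M/(2\lambda)-C\sqrt M$. ∎

The constant has a simple reading. A rent of $\beta\sigma K$ per period reduces the temptation to inflate RDE and then withdraw by a factor of about $e^{-\lambda K}$. The remaining temptation is removed by a variation of that size in the marginal rate, which costs only its square. Minimizing $\beta\sigma K+e^{-2\lambda K}$ gives the leading term.

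Local incentive constraints alone would not reveal this trade-off. The linear scheme

$$h_t=\ell(u^*)+\frac\beta{1-\alpha}(a_t-a_{t-1})+C\sigma$$

induces $u_t=u^*$ at a loss of $C\sigma$. With bounded shocks and $C$ large, its payments and the firm's rent are nonnegative along the optimal path. It is inadmissible only because it imposes penalties off that path.

## 5. Single-rate credits on a weighted average of past expenditures

Consider now the schemes

$$h_t=\gamma\,(a_t-B_t+k)^+,\qquad B_t=\sum_{j\ge1}p_ja_{t-j}, \tag{13}$$

with rate $\gamma>0$, allowance $k\in\mathbb R$, and weights $p_j\ge0$ summing to 1. The credit (40) of [1] has $k=0$ and $p_1=p_2=p_3=1/3$. Exponential smoothing is also included.

Let $L_1(\sigma)$ be the infimum of the loss over programs of the form (13). Let $L_2(\sigma)$ be the infimum over those with $p_1\ge p_2\ge\cdots$. Define

$$\kappa=\inf_{s>0}\frac{\Lambda(s)+r}{rs}.$$

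**Theorem 2.** *Under (A1) and (A2), the following hold as $\sigma\to0$.*

*(i) $L_1(\sigma)\sim\beta\kappa\,\sigma\ln(1/\sigma)$. This is achieved with the single lag $B_t=a_{t-m}$, $m=\lceil M/r\rceil$. Moreover $1/\lambda\le\kappa\le2/\lambda$, and $\kappa=2/\lambda$ for normal shocks.*

*(ii) $c\sigma^{2/3}\le L_2(\sigma)\le C\sigma^{2/3}$. This order is achieved with equal weights on $\lceil\sigma^{-2/3}\rceil$ periods.*

We first describe the firm's response to (13). Let $\chi_t=1_{\{h_t=0\}}$ mark the periods without a claim, and put

$$P=\sum_j\alpha^jp_j,\qquad g_t=\gamma\sum_j\alpha^jp_jE_t(1-\chi_{t+j})\in[0,\gamma P].$$

Define $Y_t$ by

$$\gamma Y_t=\max_u\{\gamma(\theta_t+u-B_t+k)-\ell(u)\},$$

so that $Y_t$ is $\theta_t-B_t$ plus a constant.

**Proposition 5.** *In every program of the form (13), almost surely,*

$$\ell'(u_t)=\gamma(1-\chi_t)-g_t,\qquad y_t\ge g_tu_t, \tag{14}$$

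$$\gamma Y_t^+\le y_t+\gamma^2P(\chi_t+P)/c_0, \tag{15}$$

*and $Y_t\ge0$ whenever $\chi_t=0$.*

**Proof.** Replace $u_t$ by $u$ on an event of $\mathcal F_t$, leaving all other RDE unchanged. By convexity, the conditional present value of later credits changes by at least $-g_t(u-u_t)$. Thus, almost surely, for all rational and hence all real $u$,

$$\gamma(\theta_t+u-B_t+k)^+-\ell(u)-g_tu\le y_t-g_tu_t. \tag{16}$$

This remains true if the positive part is replaced by $1-\chi_t$ times its argument, with equality at $u=u_t$. Differentiating there gives the first part of (14). Taking $u=0$ in (16) gives the second.

Let $\ell'(\hat u)=\gamma$. Taking $u=\hat u$ in (16) gives $\gamma Y_t\le y_t+g_t(\hat u-u_t)$. By (14), the right side is nonnegative and $\hat u-u_t\le\gamma(\chi_t+P)/c_0$. This proves (15). If $\chi_t=0$, then $u_t>0$, so $\gamma Y_t\ge y_t\ge0$. ∎

The next proposition says that a small loss requires a base that reacts slowly, together with a rent large enough to cover the drift that the base misses. Put

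$$\pi_i=p_1+\dots+p_i\quad(\pi_0=0),\qquad T_n=\sigma\sum_{i=0}^{n-1}(1-\pi_i)\xi_i .$$

**Proposition 6.** *There are constants $L_0>0$ and $C$ such that every program of the form (13) with $L\le L_0$ satisfies $P\le CL$ and, for all $n\ge1$ and $x>0$,*

$$\Big(1-\frac{\bar x_n}x\Big)\Pr(T_n<-x)\le CnL,\qquad\bar x_n=\big(1+C\sqrt L+C\pi_n\big)\frac L\beta. \tag{17}$$

**Proof.** If $\chi_t=1$, then $u_t\le0$ and $D(u_t)\ge G^*$. By (3), $\langle\chi\rangle\le L/G^*$, and so $\langle\gamma P-g\rangle\le\gamma L/G^*$.

Put $\tau=\gamma(1-P)\ge(1-\alpha)\gamma$ and let $\ell'(u^\circ)=\tau$. From (14), and from (2) and (3), respectively,

$$\langle|\ell'(u)-\tau|\rangle\le2\gamma L/G^*,\qquad\langle|\ell'(u)-\beta|\rangle\le C\sqrt L .$$

For small $L_0$ it follows that

$$|\tau-\beta|\le C\sqrt L,\qquad c\le\gamma\le C,\qquad c\le u^\circ\le C,\qquad\langle|u-u^\circ|\rangle\le CL .$$

Since $g_tu_t\le y_t\le W_t$,

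$$\gamma Pu^\circ\le W_t+C|u_t-u^\circ|+C(\gamma P-g_t).$$

Averaging gives $P\le CL$, and therefore $|\gamma-\beta|\le C\sqrt L$. As $\langle y\rangle\le L$, (15) now yields

$$\langle Y^+\rangle\le(1+C\sqrt L)L/\beta .$$

For $t\ge n$ we can write

$$Y_t+\sum_{j\le n}p_j(u_{t-j}-u^\circ)=Y_t'+\sigma\sum_{i<n}(1-\pi_i)\xi_{t-i}, \tag{18}$$

where $Y_t'$ is $\mathcal F_{t-n}$-measurable. The last term is centered, independent of $Y'_t$, and distributed as $T_n$. By (14), $u_{t-j}-u^\circ\le\gamma P/c_0\le CL$. Jensen's inequality applied to (18) thus gives $\langle(Y')^+\rangle\le\bar x_n$.

If the firm claims in all of the periods $t-n,\dots,t$, then $Y_t\ge0$ and each $u_{t-j}\ge u^\circ$, so both sides of (18) are nonnegative. Consequently

$$\Pr(Y_t'\le x)\Pr(T_n<-x)\le\sum_{j=0}^nE\chi_{t-j}.$$

Use $\Pr(Y_t'\le x)\ge1-E(Y_t')^+/x$ and average over $t$ to obtain (17). ∎

**Proof of Theorem 2.** *The constant.* Taking $s=\lambda$ gives $\kappa\le2/\lambda$. For $s\le\lambda$ the ratio defining $\kappa$ is at least $1/s\ge1/\lambda$. For $s\ge\lambda$ it is at least $\Lambda(s)/(rs)\ge1/\lambda$, by convexity. For normal shocks $\Lambda(s)=s^2/2$, and the infimum is attained at $s=\lambda=\sqrt{2r}$.

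*Lower bound in (i).* Fix $\rho\in(0,1)$, and suppose that $L\le\rho^4\beta\kappa\sigma M$ along a sequence of programs with $\sigma\to0$. In (17) take

$$n=\lfloor\rho M/r\rfloor,\qquad x=\rho^3\kappa\sigma M .$$

Then $\pi_n\le\alpha^{-n}P\le C\sigma^{1-\rho}M$, so $\limsup\bar x_n/x\le\rho$. Hence $\Pr(T_n<-x)=O(\sigma M^2)$.

On the other hand, $|T_n-\sigma S_n|\le\sigma\pi_n\sum_{i<n}|\xi_i|$. By Markov's inequality for a high moment, this exceeds $\sigma$ with probability $O(\sigma)$. Also $x/\sigma+1<\rho r\kappa n$ for small $\sigma$. Therefore

$$\Pr(-S_n>\rho r\kappa n)=O(\sigma M^2). \tag{19}$$

Cramér's theorem [15, Theorem 2.2.3] gives, for $z<z'$,

$$\liminf_n\frac1n\ln\Pr(-S_n>nz)\ge-\sup_s\{sz'-\Lambda(s)\}.$$

For $z'=r\kappa$ the supremum is at most $r$, by the definition of $\kappa$ and because $\Lambda\ge0$. The probability in (19) is thus at least $e^{-rn-o(n)}=\sigma^{\rho+o(1)}$, a contradiction.

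*Lower bound in (ii).* Suppose that $L=o(\sigma^{2/3})$ along a sequence of programs with nonincreasing weights. By Theorem 1, $L>0$. We have $\pi_n\le np_1\le nP/\alpha\le CnL$.

Take $n=\lfloor\delta/L\rfloor$, with the constant $\delta$ so small that $\pi_n\le1/2$ and the right side of (17) is at most $1/8$. Take $x=2\bar x_n$, so that $x=O(L)=o(\sigma\sqrt n)$. The coefficients $1-\pi_i$ lie in $[1/2,1]$ and $n\to\infty$. By Lyapunov's central limit theorem, $\Pr(T_n<-x)\to1/2$. The left side of (17) then tends to $1/4$, a contradiction.

*Upper bounds.* Let the weights be supported on $\{1,\dots,m\}$, and for some $x\ge0$ take

$$\gamma=\beta,\qquad k=\ell(u^*)/\beta+2\beta P/c_0+x .$$

Put $U_t=\theta_t-\sum_jp_j\theta_{t-j}$, so that $E|U_t|\le\sigma\sqrt m$.

An optimal strategy exists. Indeed, projecting every $u_t$ onto $[-2\beta/c_0,2\beta/c_0]$ saves at least as much discounted profit as it can lose in credits. Subtract from $y_t$ the uncontrolled term $\beta(U_t+k)^+$, and take the last $m$ shocks and the last $m$ values of $u$ as the state. The result is a discounted dynamic program with a compact action set, a bounded continuous reward and weakly continuous transitions. Such a program has an optimal stationary policy [16, Chapter 9].

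For $t\ge m$,

$$Y_t=x+2\beta P/c_0+U_t+\sum_jp_j(u^*-u_{t-j}),$$

and (14) gives $u^*\chi_t\le u^*-u_t\le C(\chi_t+P)$. The loss $G^*-\beta u_t+h_t$ equals $\beta Y_t$ when $\chi_t=0$, and is at most $C$ when $\chi_t=1$. Hence

$$L\le\beta x+C\big(\sigma\sqrt m+P+\langle\chi\rangle\big). \tag{20}$$

If $\chi_t=1$, then $y_t\le0$, and (15) gives $Y_t\le2\beta P/c_0$. That is,

$$\chi_t=1\ \Rightarrow\ x+u^*\sum_jp_j\chi_{t-j}\le-U_t. \tag{21}$$

For (i), take $p_m=1$ with $m=\lceil M/r\rceil$, so that $P\le\sigma$. Fix $s>0$ with $\Lambda(s)<\infty$ and let $x=\sigma m(\Lambda(s)+r)/s$. By (21) and Chernoff's bound,

$$\langle\chi\rangle\le\Pr(-\sigma S_m\ge x)\le e^{-rm}\le\sigma .$$

Then (20) gives $\limsup L/(\sigma M)\le\beta(\Lambda(s)+r)/(rs)$. Now take the infimum over $s$.

For (ii), take $p_j=1/m$ and $x=0$, so that $P\le C/m$. Consider a block of $m$ consecutive periods, of which $J$ have no claim. If $J\ge1$, apply (21) at the last of them. It shows that $u^*(J-1)/m$ is at most the oscillation of $\theta$ over this block and the preceding one. By Doob's inequality, that oscillation has mean at most $C\sigma\sqrt m$. Hence $\langle\chi\rangle\le1/m+C\sigma\sqrt m$, and (20) gives

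$$L\le C(1/m+\sigma\sqrt m).$$

Take $m=\lceil\sigma^{-2/3}\rceil$. ∎

## 6. A numerical illustration

Let $\alpha=0.9$, as in [1]. With quadratic profit, Proposition 2 shows that every incremental scheme with a three-year memory forfeits at least 72.9% of $G^*$, whatever its shape. Keeping half of $G^*$ requires a memory of at least 7 years, and keeping 90% requires at least 22.

With normal shocks, $\lambda=\sqrt{2r}\approx0.459$. Table 1 lists the resulting asymptotic losses. The error term in Theorem 1 decays slowly relative to the leading term, so the entries should not be read as estimates for a given $\sigma$.

**Table 1**

| Class of schemes | Least loss as $\sigma\to0$ |
|---|---|
| All nonnegative schemes | $1.09\,\beta\sigma\ln(1/\sigma)$ |
| Single rate, arbitrary weights | $4.36\,\beta\sigma\ln(1/\sigma)$ |
| Single rate, nonincreasing weights | of order $\sigma^{2/3}$ |

## 7. Conclusion

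The cycles found in [1] arise because a firm can forgo the credit in order to lower its base. A moving average can discourage this only by following the baseline slowly, and the loss is then of order $\sigma^{2/3}$. Delaying the base restores the optimal order, but misses the optimal constant by a factor between two and four. That constant is reached by a base that moves in small, compensated steps.

These conclusions concern a government that can commit, uses a long-run average criterion, and knows $\ell$, $\alpha$ and the law of the shocks. The exact optimum at a fixed $\sigma>0$ remains open. So does the design problem when the curvature of profit is also private, since the compensation in (9) depends on it.
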